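\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\size}{size}

\begin{document}

\title[Divergent generalized Walsh series]{Generalized Walsh series of continuous functions can diverge almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C10, 42A20}

\begin{abstract}
Each $N\times N$ unitary matrix with constant first row generates a generalized Walsh basis of $L^2[0,1]$. We show that Carleson's theorem can fail for these bases in their natural enumeration: for $N=8$ and for every $N\geq16$ there is a real matrix for which the series of a generic continuous function diverges unboundedly almost everywhere. For Haar matrices of order $N=2^k\geq 8$, with the nonconstant rows listed in any order, we obtain a dichotomy. If each row comes after all the rows whose supports strictly contain its own, then the series of every $L^2$ function converges almost everywhere. For every other order, the series of a generic continuous function diverges almost everywhere.
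\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The Walsh series of a function in $L^2[0,1]$ converges almost everywhere. This is Billard's counterpart \cite{Bil} of Carleson's theorem \cite{Car}. It was extended to bounded Vilenkin systems by Gosselin \cite{Gos}, and to a class of product systems of unimodular functions by Schipp \cite{Sch76}; see also \cite{Sch04}. Product systems that are not unimodular appear, for example, on products of finite non-abelian groups. For these there are positive results on Fej\'er means \cite{Gat} and negative results on convergence in $L^p$ norm, $p\neq2$ \cite{GaTo,Tol}.

A large family of product systems was obtained in \cite{DPS14} from representations of the Cuntz algebra $\mathcal O_N$. There is one for each $N\times N$ unitary matrix with constant first row, and they are called generalized Walsh bases. Dutkay, Picioroaga and Silvestrov \cite{DPSi} showed that they have much in common with the classic Walsh basis, including a tensor product structure, a fast transform and an uncertainty principle. As for convergence, it was proved in \cite{DuPi} that the partial sums of order $N^p$ are conditional expectations. The numerical experiments there showed irregular behavior of the other partial sums, and the convergence of the full series was left open; see also the survey \cite[Section 13.11]{Epi}. In this paper we show that the full series may diverge almost everywhere, even for a continuous function.

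We first recall the definition. Let $A=(a_{ij})_{i,j=0}^{N-1}$ be unitary, with $a_{0j}=1/\sqrt N$ for all $j$. For base $N$ expansions $x=x_1/N+x_2/N^2+\dots$ and $n=n_1+Nn_2+\dots+N^{p-1}n_p$, put
\begin{equation}\label{eqW}
W_n(x)=\sqrt{N^p}\,a_{n_1x_1}a_{n_2x_2}\cdots a_{n_px_p}.
\end{equation}
The functions $W_n$, $n\geq0$, form an orthonormal basis of $L^2[0,1]$; see \cite{DPS14} and \cite[Section 3]{DPSi}. We write
$$\Pi_nf=\sum_{j<n}\ip f{W_j}W_j,\qquad \C f=\sup_n|\Pi_nf|.$$

\begin{definition}
Let $N=2^k$. The \emph{Haar functions} on $\{0,\dots,N-1\}$ are the constant $1$ and, for each dyadic block with at least two points, the function equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. A \emph{Haar matrix} has the normalized Haar functions as its rows, the constant first and the others in any order. It is \emph{coarse-to-fine} if each row comes after all the rows whose supports strictly contain its own.
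\end{definition}

\begin{theorem}\label{thmain}
Let $A$ be a Haar matrix of order $N=2^k$.
\begin{enumerate}
\item[(i)] If $N\geq8$ and $A$ is not coarse-to-fine, then for all $f$ in a dense $G_\delta$ subset of $C[0,1]$,
\begin{equation}\label{eqdiv}
\sup_n|\Pi_nf(x)|=\infty\quad\text{for almost every }x\in[0,1].
\end{equation}
\item[(ii)] If $A$ is coarse-to-fine, then $\Pi_nf\to f$ almost everywhere for every $f\in L^2[0,1]$. Moreover $|\{\C f>\lambda\}|\leq C\lambda^{-2}\|f\|_2^2$ for all $\lambda>0$, with an absolute constant $C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corN}
For $N=8$ and for every $N\geq16$ there is a real orthogonal $N\times N$ matrix with constant first row for which \eqref{eqdiv} holds for all $f$ in a dense $G_\delta$ subset of $C[0,1]$.
\end{corollary}

By theorems of Ul'yanov and Olevskii, every complete orthonormal system has a rearrangement that admits almost everywhere divergent $L^2$ series; see \cite{Ole}, and \cite{Lew} for recent results. Those rearrangements are constructed for the purpose. In Theorem \ref{thmain} the enumeration is always the natural one \eqref{eqW}, and only one finite matrix is chosen. We know of no earlier generalized Walsh basis with an almost everywhere divergent $L^2$ series.

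In Section \ref{s2} we introduce an operation on step functions that preserves their large partial sums. In Section \ref{s3}, which contains the main construction, we use this operation to make the largest term of the series carry a fixed proportion of the energy. In Section \ref{s4} we turn large terms into new large partial sums, on a set disjoint from the old ones. Iterating the two steps proves (i). Section \ref{s5} proves (ii) by the method of Lacey and Thiele \cite{LaTh}. Section \ref{s6} contains examples, the proof of Corollary \ref{corN}, and the cases that remain open.

\section{Computations with partial sums}\label{s2}

{\bf Notation.} A function that is constant on the $N$-adic intervals of length $N^{-p}$ is regarded as a function of the digits $x_1,\dots,x_p$. Sets of digit strings carry the uniform probability measure $|\cdot|$, the $L^2$ norm is $\|\cdot\|$, and $\#$ denotes cardinality. In an expression $f(x,x')$, the digits of $x$ come before those of $x'$.

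Suppose that $x$ has $p$ digits. By \eqref{eqW}, $W_{n+N^pn'}=W_n\otimes W_{n'}$ for $0\leq n<N^p$. Therefore
\begin{equation}\label{eqblock}
\Pi_{N^pn'}=I\otimes\Pi_{n'},
\end{equation}
\begin{equation}\label{eqsplit}
\Pi_{n+N^pn'}(f\otimes g)=f\otimes\Pi_{n'}g+\Pi_nf\otimes\ip g{W_{n'}}W_{n'}.
\end{equation}

Unless stated otherwise, $A$ is a Haar matrix of order $N=2^k$. We identify a digit with its binary expansion $u=(u^1,\dots,u^k)$, most significant bit first, so the digits form the group $G=\F^k$. The characters of $G^p=\F^{kp}$ are $\chi_t(x)=(-1)^{t\cdot x}$. We write $\hat f(t)=\ip f{\chi_t}$ and, for $v\in G^p$, $f_v(x)=f(x+v)$.

A nonconstant Haar function has the form $\one_J(u)(-1)^{u^j}$, where $J$ is obtained by fixing $u^1,\dots,u^{j-1}$. We call $j$ its \emph{level}, and give level $0$ to the constant. Let $\Delta_j$ be the orthogonal projection of $L^2(G)$ onto the span of the Haar functions of level $j$. For $j\geq1$ its range consists of the functions $(-1)^{u^j}\psi(u^1,\dots,u^{j-1})$. It is spanned by the characters $\chi_t$ for which the last nonzero bit of $t$ is the $j$-th. For a word $\tau\in\{0,\dots,k\}^p$ put
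$$\Delta_\tau=\Delta_{\tau_1}\otimes\dots\otimes\Delta_{\tau_p}.$$
A function in the range of $\Delta_\tau$ is said to have \emph{type} $\tau$. Every character of $G^p$ has a type, and so does every $W_n$ with $n<N^p$.

\begin{proposition}\label{prM}
For $f$ on $G^p$ let $\M f=\max_n|\ip f{W_n}W_n|$. Then
$$\M f=\max_\tau|\Delta_\tau f|.$$
The operator $\M$ is sublinear, commutes with translations, and satisfies $\|\M f\|\leq\|f\|$.
\end{proposition}

\begin{proof}
The supports of the Haar functions of a given level partition $G$. So at each point exactly one $W_n$ of type $\tau$ is nonzero, and the corresponding term of the series equals $\Delta_\tau f$ there. The projections $\Delta_\tau$ commute with translations, and $\sum_\tau\|\Delta_\tau f\|^2=\|f\|^2$.
\end{proof}

The operator $\C$ need not commute with translations, so we average over them.

\begin{definition}
A function is \emph{flat} if it takes values in $\{0,1,-1\}$ and is not identically zero. For a flat $f$ on $G^p$ and $\lambda>0$ put
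$$\kappa_\lambda(f)=\frac{|\{(v,x)\in G^p\times G^p:\ (\C f_v)(x)\geq\lambda\}|}{\|f\|^2}.$$
An \emph{extension} of a flat function $g$ on $G^q$ is a function
\begin{equation}\label{eqext}
h(x,x')=\Phi(x)\,g(x'+\sigma(x)),\qquad(x\in G^p,\ x'\in G^q),
\end{equation}
where $\Phi$ is flat and $\sigma:G^p\to G^q$ is any map.
\end{definition}

\begin{lemma}\label{lemext}
The extension \eqref{eqext} is flat, and $\kappa_\lambda(h)\geq\kappa_\lambda(g)$. The inequality remains true if in the numerator of $\kappa_\lambda(h)$ we count only the points $((v,v'),(x,x'))$ with $\Phi(x+v)\neq0$.
\end{lemma}

\begin{proof}
By \eqref{eqblock},
$$(\C h_{(v,v')})(x,x')\geq|\Phi(x+v)|\,(\C g_{v'+\sigma(x+v)})(x').$$
Fix $v$ and $x$ with $\Phi(x+v)\ne0$. The right-hand side is at least $\lambda$ on a set of pairs $(v',x')$ of measure $\kappa_\lambda(g)\|g\|^2$. Now integrate in $v$ and $x$, and use $\|h\|=\|\Phi\|\,\|g\|$.
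\end{proof}

\section{Extensions with large terms}\label{s3}

In this section $N\geq8$, and the order of the rows plays no role. We prove that any flat function can be extended until the inequality $\|\M h\|\leq\|h\|$ is reversed, up to a constant and at a single height.

\begin{proposition}\label{prlarge}
Let $c_0=10^{-11}$. For every flat $g_0$ there are a flat $h$ and a number $0<\alpha\leq1/20$ such that $\kappa_\lambda(h)\geq\kappa_\lambda(g_0)$ for all $\lambda>0$, and
$$\alpha^2\,|\{\M h\geq\alpha\}|\geq c_0\|h\|^2.$$
\end{proposition}

For $x\in G^p$ we denote by $y,s,r\in\F^p$ the vectors formed by the first, the second and the third bits of its digits. We begin by equalizing the Fourier coefficients.

\begin{lemma}\label{lemspec}
Every flat $g_0$ has an extension $g$ with the following properties, where $\Lambda=\{t:\hat g(t)\neq0\}$. The characters $\chi_t$, $t\in\Lambda$, have distinct types, and there is $0<\gamma\leq1$ such that $\gamma\leq|\hat g(t)|<2\gamma$ for all $t\in\Lambda$.
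\end{lemma}

\begin{proof}
Let $g_0$ be defined on $G^q$. For each $t$ with $\hat g_0(t)\neq0$ take the integer $e_t\geq0$ with $1\leq2^{e_t}|\hat g_0(t)|<2$. Form a list $t_1,\dots,t_L$ in which each such $t$ occurs $e_t$ times. Introduce variables $v_0,\dots,v_L\in G^q$ and $a_1,\dots,a_L\in\F$, storing each of their bits as the first bit of a separate new digit. Define the extension
\begin{align*}
g&=\prod_{j=1}^L\chi_{t_j}(a_jv_j)\cdot g_0\Big(x'+v_0+\sum_{j=1}^La_jv_j\Big)\\
&=\sum_t\hat g_0(t)\,\chi_t(x')\chi_t(v_0)\prod_{j=1}^L\chi_{t+t_j}(a_jv_j).
\end{align*}
For a nontrivial character $\chi$ we have
$$\chi(av)=\tfrac12\big(1+(-1)^a+\chi(v)-(-1)^a\chi(v)\big).$$
So the term indexed by $t$ is a combination of distinct characters with coefficients of modulus $2^{-L}2^{e_t}|\hat g_0(t)|$. Different terms involve different characters, and we can take $\gamma=2^{-L}$.

On each new digit these characters equal $1$ or $(-1)^{u^1}$, which have levels $0$ and $1$. Thus the type determines the part of the character that depends on the new digits. This part includes $\chi_t(v_0)$, so it determines $t$ and hence the whole character.
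\end{proof}

The next lemma uses coset coding for an erasure channel, an idea from the theory of wire-tap channels \cite{OzWy}. A label $t$ is encoded so that on a set $\Omega$ it affects only the sign of a function, while on another set $E$ it can be read from the point. The rate of the code is chosen at the threshold between these two behaviors, so that both occur with probability bounded below.

\begin{lemma}\label{lemcode}
Let $\ell\geq1$ and let $\Lambda\subset\F^\ell$ be nonempty. There are $p\geq1$, disjoint sets $\Omega,E\subset G^p$, a nonzero integer-valued function $\varphi$ supported in $\Omega$, and a map $\sigma:G^p\to\F^\ell$, such that $\one_\Omega$, $\varphi$ and $\sigma$ depend only on $(y,s)$ and the following hold. Put $\varphi^{(t)}(x)=\varphi(x)\chi_t(\sigma(x))$.
\begin{enumerate}
\item[(i)] For each $x\in E$ there are $t\in\Lambda$ and $\tau\in\{0,2\}^p$ with $|\Delta_\tau\varphi^{(t)}(x)|\geq1/10$.
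\item[(ii)] $|E|\geq\frac1{10}\,\#\Lambda\,\|\varphi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\F^p$ consider the subspace
$$V_y=\{c\in\F^p:\ c_i=0\text{ whenever }y_i=1\}.$$
Let $(c,y,y')$ be a random triple of vectors whose $p$ coordinates are independent and distributed as follows. With probability $1/3$, $c_i=1$ and $y_i=y_i'=0$. Otherwise $c_i=0$, and $y_i,y_i'$ are independent uniform bits. Then $(c,y)$ is uniform on the $3^p$ pairs with $c\in V_y$, and $y,y'$ are conditionally independent given $c$.

The dimension of $V_y$ is the number of zeros of $y$. The indicators of $y_i=0$ and of $y_i'=0$ have mean $2/3$, variance $2/9$ and covariance $1/18$, so their correlation is $1/4$. Let $d=\lfloor2p/3\rfloor$. By the central limit theorem, the probability that
\begin{equation}\label{eqclt}
\dim V_y\leq d-p^{1/4}\quad\text{and}\quad\dim V_{y'}\geq d+\ell+p^{1/4}
\end{equation}
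tends to $\arccos(1/4)/(2\pi)>1/5$ as $p\to\infty$.

Take independent uniformly random linear maps $H:\F^p\to\F^d$ and $K:\F^p\to\F^\ell$. By a union bound over nonzero vectors, $H$ fails to be injective on $V_y$ with probability at most $2^{\dim V_y-d}$. By a union bound over nonzero linear functionals, $(H,K)$ fails to map $V_{y'}$ onto $\F^{d+\ell}$ with probability at most $2^{d+\ell-\dim V_{y'}}$. Under \eqref{eqclt} both bounds tend to $0$. So we can fix $p,H,K$ such that, with
$$Y=\{y:\ (H,K)V_y=\F^{d+\ell}\},$$
we have
$$\mathbb P(H\text{ is injective on }V_y,\ y'\in Y)\geq1/5.$$
Put $\beta(c)=\mathbb P(y'\in Y\mid c)$. Call a pair $(c,y)$ with $c\in V_y$ \emph{good} if $H$ is injective on $V_y$ and $\beta(c)\geq1/10$. The pairs with $\beta(c)<1/10$ contribute at most $1/10$ to the last probability. Hence there are at least $3^p/10$ good pairs.

By averaging, there is $(b,t_0)\in\F^d\times\F^\ell$ such that at least $\frac1{10}3^p2^{-d-\ell}\#\Lambda$ good pairs satisfy
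\begin{equation}\label{eqpairs}
Hc=b,\qquad Kc\in t_0+\Lambda.
\end{equation}
These pairs have distinct $y$, by injectivity. Let $E$ consist of the points $x$ whose vector $y$ occurs in one of them, and let $\Omega=\{x:y\in Y\}$. The two sets are disjoint, since $\dim V_y\leq d$ on $E$ and $\dim V_y\geq d+\ell$ on $\Omega$. Also,
\begin{equation}\label{eqE}
|E|\geq\tfrac1{10}\,\#\Lambda\,(3/2)^p\,2^{-d-\ell}.
\end{equation}

For each $y\in Y$ choose a linear map $R_y:\F^\ell\to V_y$ with $HR_y=0$ and $KR_y=I$. On $\Omega$ define $\sigma$ by $t\cdot\sigma(x)=(R_yt)\cdot s$ for all $t$, and let $\sigma=0$ elsewhere. Define $\varphi$ by the case $t=0$ of the formula
\begin{equation}\label{eqphit}
\varphi^{(t)}(x)=\one_Y(y)\sum_{c\in V_y,\ Hc=b,\ Kc=t_0+t}(-1)^{c\cdot s}.
\end{equation}
The substitution $c\mapsto c+R_yt$ shows that the formula then holds for every $t$. For $y\in Y$ the sum has $2^{-d-\ell}\#V_y\geq1$ terms, which are orthonormal as functions of $s$. Since $Y\neq\emptyset$ and $\sum_y\#V_y=3^p$,
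$$0<\|\varphi\|^2\leq(3/2)^p\,2^{-d-\ell}.$$
Together with \eqref{eqE} this gives (ii).

Let $x\in E$, let $(c,y)$ be the corresponding good pair satisfying \eqref{eqpairs}, and let $t=Kc+t_0\in\Lambda$. Put $\tau_i=2$ if $c_i=1$, and $\tau_i=0$ otherwise. The projection $\Delta_\tau$ annihilates a function $\psi(y)(-1)^{c'\cdot s}$ if $c'\neq c$. If $c'=c$, it averages $\psi$ over the variables $y_i$ with $c_i=0$. So \eqref{eqphit} gives $\Delta_\tau\varphi^{(t)}(x)=\beta(c)(-1)^{c\cdot s}$, and (i) follows.
\end{proof}

The function $\varphi$ is far from flat, so it cannot serve as $\Phi$ in \eqref{eqext}. We will add many independent copies of it and then round the sum to $\pm1$. The third bits $r$ keep the copies in different types.

\begin{proof}[Proof of Proposition \ref{prlarge}]
Take $g,\Lambda,\gamma$ from Lemma \ref{lemspec}, write the domain of $g$ as $\F^\ell$, and apply Lemma \ref{lemcode} to $\Lambda$. On $G^p$ put
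$$\rho(x)=\one_\Omega(x)(-1)^{r_1+\dots+r_p},\qquad\rho^{(t)}(x)=\rho(x)\chi_t(\sigma(x)).$$
Since $\one_\Omega$ and $\sigma$ depend only on $(y,s)$, every $\rho^{(t)}$ has type $(3,\dots,3)$.

\emph{Step 1: adding independent copies.} For $\mathbf x=(x^1,\dots,x^m)\in(G^p)^m$ let
$$\Phi_0(\mathbf x)=\sum_{i=1}^m\varphi(x^i)\prod_{j\neq i}\rho(x^j),\qquad\Sigma(\mathbf x)=\sum_{j=1}^m\sigma(x^j).$$
The function $\Phi_0$ is integer-valued and supported in $\Omega^m$, where $|\Phi_0|=|\sum_i(\rho\varphi)(x^i)|$. Under the uniform probability on $\Omega^m$ the summands are independent and identically distributed. They are symmetric, as one sees by changing $r_1$. The sum has variance $D^2=m\|\varphi\|^2/|\Omega|$ and fourth moment at most $3D^4+m\|\varphi\|_\infty^4$. Fix $m$ so large that $D\geq1$ and the fourth moment is at most $4D^4$. Then
\begin{equation}\label{eqmom}
\|\Phi_0\|^2=D^2|\Omega|^m=m|\Omega|^{m-1}\|\varphi\|^2,\qquad\int\Phi_0^4\leq4D^2\|\Phi_0\|^2.
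\end{equation}

Put $h_0(\mathbf x,x')=\Phi_0(\mathbf x)g(x'+\Sigma(\mathbf x))$. Expanding $g$ in characters,
$$h_0=\sum_{t\in\Lambda}\sum_{i=1}^m\hat g(t)\,\chi_t(x')\,\varphi^{(t)}(x^i)\prod_{j\neq i}\rho^{(t)}(x^j).$$
Fix $t\in\Lambda$, $i$, and $\tau\in\{0,2\}^p$. Consider the word that equals $\tau$ on the digits of $x^i$, equals $(3,\dots,3)$ on the digits of each other $x^j$, and equals the type of $\chi_t$ on the digits of $x'$. Its projection annihilates the terms with a different $t$, by Lemma \ref{lemspec}. It annihilates the terms with a different $i$, since they have type $(3,\dots,3)$ in $x^i$. Therefore
$$\M h_0(\mathbf x,x')\geq\gamma\,|\Delta_\tau\varphi^{(t)}(x^i)|\prod_{j\neq i}\one_\Omega(x^j).$$
By Lemma \ref{lemcode}(i), $\M h_0\geq\gamma/10$ whenever one $x^i$ lies in $E$ and all the others lie in $\Omega$. These $m$ events are disjoint. Using Lemma \ref{lemcode}(ii), \eqref{eqmom} and $\|g\|^2\leq4\gamma^2\#\Lambda$, we get
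\begin{equation}\label{eqh0}
|\{\M h_0\geq\gamma/10\}|\geq m|\Omega|^{m-1}|E|\geq\frac{\#\Lambda}{10}\|\Phi_0\|^2\geq\frac{\|h_0\|^2}{40\gamma^2}.
\end{equation}

\emph{Step 2: truncation.} Let $M$ be the power of $2$ with $400D\leq M<800D$. Put $\Phi_1=\Phi_0\one_{\{|\Phi_0|\leq M\}}$ and $h_1=\Phi_1(\mathbf x)g(x'+\Sigma(\mathbf x))$. By \eqref{eqmom}, $\|h_0-h_1\|^2\leq4D^2M^{-2}\|h_0\|^2$. Proposition \ref{prM} and Chebyshev's inequality give
$$|\{\M(h_0-h_1)>\gamma/20\}|\leq\frac{\|h_0\|^2}{100\gamma^2}.$$
Subtracting this from \eqref{eqh0},
\begin{equation}\label{eqh1}
|\{\M h_1\geq\gamma/20\}|\geq\frac{\|h_0\|^2}{100\gamma^2}.
\end{equation}

\emph{Step 3: rounding.} Take $e$ such that $2M$ divides $N^e$. For each $\mathbf x\in\Omega^m$ choose $\Phi(\cdot,\mathbf x):G^e\to\{1,-1\}$ with mean $\Phi_1(\mathbf x)/M$. This is possible because $\Phi_1(\mathbf x)$ is an integer in $[-M,M]$. For the other $\mathbf x$ let $\Phi(\cdot,\mathbf x)=0$. Then
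$$h(z,\mathbf x,x')=\Phi(z,\mathbf x)\,g(x'+\Sigma(\mathbf x))$$
is an extension of $g$, so $\kappa_\lambda(h)\geq\kappa_\lambda(g)\geq\kappa_\lambda(g_0)$ by Lemma \ref{lemext}.

Applying $\Delta_0$ in all the digits of $z$ turns $h$ into $h_1/M$. Hence $\M h\geq\M h_1/M$. Also $\|h_0\|^2=D^2\|h\|^2$, by \eqref{eqmom}. With $\alpha=\gamma/(20M)$, inequality \eqref{eqh1} yields
$$\alpha^2|\{\M h\geq\alpha\}|\geq\frac{D^2\|h\|^2}{40000M^2}\geq c_0\|h\|^2.\qedhere$$
\end{proof}

\section{Almost everywhere divergence}\label{s4}

We now use the order of the rows. One misplaced row gives bounded functions that have large partial sums at points where the functions themselves vanish.

\begin{lemma}\label{lemB}
Suppose that the Haar matrix $A$ is not coarse-to-fine. There is $c_1\in(0,1]$, depending only on $A$, with the following property. For every $m\geq2$ there is a flat function $B$ on $G^m$, with mean zero, such that
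$$|\{(v,z):\ B(z+v)=0,\ (\C B_v)(z)\geq c_1\sqrt m\}|\geq\frac{c_1}m\|B\|^2.$$
\end{lemma}

\begin{proof}
Order the Haar functions as the rows of $A$. Some Haar function $w=\one_J(u)(-1)^{u^j}$ precedes a Haar function $w'$ whose support strictly contains $J$. For $a\in G$, the translate $w_a$ is, up to sign, a Haar function with support $J+a$. Let $Q_a$ be the orthogonal projection onto the span of the Haar functions that precede it. Being diagonal in the Haar basis, $Q_a$ preserves the span of the levels less than $j$. This span consists of the functions that are constant on every translate of $J$.

We have $Q_0\one_J\neq0$ because the constant precedes $w$, and $Q_0\one_J\neq\one_J$ because $\ip{\one_J}{w'}\neq0$. Since $Q_0$ is a projection, $Q_0\one_J$ is not a multiple of $\one_J$. So $\ip{Q_0\one_J}{\one_{J'}}\neq0$ for some translate $J'\neq J$. Let $\theta(a)$ be the constant value of $Q_a\one_{J'+a}$ on $J+a$. As $Q_0$ is self-adjoint, $\theta(0)\neq0$.

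Define
$$B(z)=\sum_{i=1}^m\one_{J'}(z_i)\prod_{l\neq i}w(z_l).$$
The terms have mean zero and disjoint supports. Thus $B$ is flat, $\|B\|^2=m|J|^m$, and $B=0$ on $J^m$.

For $v\in G^m$ let $n(v)$ be the index for which $W_{n(v)}$ is a multiple of $\prod_lw(z_l+v_l)$. The expansion of the $i$-th term of $B_v$ involves only indices that agree with $n(v)$ outside the $i$-th digit. Such an index is less than $n(v)$ exactly when its $i$-th digit is smaller. Hence
$$\Pi_{n(v)}B_v(z)=\sum_{i=1}^m(Q_{v_i}\one_{J'+v_i})(z_i)\prod_{l\neq i}w(z_l+v_l).$$
On the set $\{(v,z):z+v\in J^m\}$, which has measure $\|B\|^2/m$, this gives
$$|\Pi_{n(v)}B_v(z)|=\Big|\sum_{i=1}^m\theta(v_i)\,w(z_i+v_i)\Big|.$$
Under the uniform probability on this set the summands are independent. They have a common symmetric, bounded, nonzero distribution that does not depend on $m$. So the second moment of the sum is a positive multiple of $m$, and the fourth moment is $O(m^2)$. By the Paley--Zygmund inequality, its modulus is at least $c_1\sqrt m$ with probability at least $c_1$.
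\end{proof}

\begin{proposition}\label{prstep}
Let $A$ be a Haar matrix of order $N\geq8$ that is not coarse-to-fine, and let $\lambda\geq1$. For every flat $g_0$ there is a flat $f$ with mean zero such that
$$\kappa_\lambda(f)\geq\kappa_\lambda(g_0)+\frac{c_0c_1^3}{2\lambda^2}.$$
\end{proposition}

\begin{proof}
Take $h$ and $\alpha$ from Proposition \ref{prlarge}. Let $m=\lceil(\lambda/(c_1\alpha))^2\rceil$, so that $m\geq2$ and $m\alpha^2\leq2\lambda^2/c_1^2$. Take $B$ from Lemma \ref{lemB} and put $f(z,x)=B(z)h(x)$. We estimate the measure of the set of $((v,v'),(z,x))$ with $(\C f_{(v,v')})(z,x)\geq\lambda$ in two disjoint parts.

Since $f$ is an extension of $h$, Lemma \ref{lemext} shows that the part where $B(z+v)\neq0$ has measure at least $\kappa_\lambda(g_0)\|f\|^2$.

Where $B(z+v)=0$, the first term on the right of \eqref{eqsplit}, applied to $B_v\otimes h_{v'}$, vanishes. Maximizing over $n$ and $n'$ gives
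$$(\C f_{(v,v')})(z,x)\geq(\C B_v)(z)\,(\M h)(x+v').$$
Since $c_1\sqrt m\,\alpha\geq\lambda$, this part has measure at least
$$\frac{c_1}m\|B\|^2\cdot\frac{c_0}{\alpha^2}\|h\|^2\geq\frac{c_0c_1^3}{2\lambda^2}\|f\|^2.\qedhere$$
\end{proof}

The passage to continuous functions works for any matrix.

\begin{proposition}\label{prfill}
Let $A$ be any unitary matrix with constant first row. Suppose that for all $\lambda,L\geq1$ there is a flat function $f$ of finitely many digits, with mean zero, such that
\begin{equation}\label{eqratio}
|\{\C f\geq\lambda\}|\geq L\,|\{f\neq0\}|.
\end{equation}
Then \eqref{eqdiv} holds for all functions in a dense $G_\delta$ subset of $C[0,1]$.
\end{proposition}

\begin{proof}
Let $f$ satisfy \eqref{eqratio} and depend on $p$ digits. Let $R$ be the set where $f=0$ and $\C f<\lambda$, so $|R|<1$. On $q$ consecutive blocks $x^1,\dots,x^q$ of $p$ digits define
$$F=\sum_{j=1}^qf(x^j)\prod_{i<j}\one_R(x^i).$$
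At each point at most one term is nonzero, so $|F|\leq1$.

Let $1\leq n\leq N^p$. By \eqref{eqblock}, the operator $\Pi_{nN^{(j-1)p}}$ fixes the first $j-1$ terms and replaces $f$ by $\Pi_nf$ in the $j$-th. It annihilates the later terms, since $f$ has mean zero. If $x^1,\dots,x^{j-1}\in R$, the first $j-1$ terms vanish, and so $\C F\geq(\C f)(x^j)$. Taking $x^j$ to be the first block outside $R$, we obtain
$$|\{\C F\geq\lambda\}|\geq\frac{1-|R|^q}{1-|R|}\,|\{\C f\geq\lambda\}|\geq(1-|R|^q)\frac L{L+1}.$$
Choosing $\lambda,L,q$ large and rescaling, we find for each $\varepsilon>0$ a step function $F$ with
\begin{equation}\label{eqF}
\|F\|_\infty\leq\varepsilon,\qquad|\{\C F>1/\varepsilon\}|>1-\varepsilon.
\end{equation}

Each $\Pi_n$ is bounded from $L^1$ to $L^\infty$. It follows that a condition $|\{\C g>a\}|>b$ defines an open set of functions $g\in L^1$. Approximating in $L^1$, we may therefore take $F$ in \eqref{eqF} to be continuous. For the same reason the sets
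$$U_j=\{g\in C[0,1]:\ |\{\C g>j\}|>1-1/j\},\qquad(j\geq1),$$
are open in $C[0,1]$.

They are also dense. Let $g\in C[0,1]$. If $\C(g+aF)\leq j$ and $\C(g+a'F)\leq j$ at a point, then $|a-a'|\,\C F\leq2j$ there. By \eqref{eqF} and Fubini's theorem, some $a\in[0,1]$ satisfies
$$|\{\C(g+aF)\leq j\}|\leq(2j+1)\varepsilon.$$
For small $\varepsilon$ this puts $g+aF$ in $U_j$. By Baire's theorem $\bigcap_jU_j$ is a dense $G_\delta$, and its elements satisfy \eqref{eqdiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(i)]
Fix $\lambda,L\geq1$. The increment in Proposition \ref{prstep} does not depend on $g_0$. Starting from the constant $1$ and iterating, we reach a flat $f$ with mean zero and $\kappa_\lambda(f)\geq L$. Some translate of $f$ then satisfies \eqref{eqratio}, and Proposition \ref{prfill} applies.
\end{proof}

\section{Convergence for coarse-to-fine matrices}\label{s5}

In this section $A$ is coarse-to-fine. We describe the partial sums by a binary tree and follow the time-frequency argument of \cite{LaTh}, in the Walsh form that can be found in \cite{HyLa}. The setting is close to that of Schipp's tree martingales; see \cite{Wei}. We give the details because here the spatial partitions depend on the frequency.

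Let $f$ be a function on $G^p$. The Haar functions that are nonzero at a given digit occur in $A$ in order of increasing level. So at every point the terms of the series of $f$, apart from zeros, are the values $\Delta_\tau f$, with the words $\tau$ ordered lexicographically from the last letter to the first. Hence
\begin{equation}\label{eqCtypes}
\C f=\max\Big(|f|,\ \max_\tau\Big|\sum_{\tau'<\tau}\Delta_{\tau'}f\Big|\Big).
\end{equation}

The type of $\chi_t$ can be found by reading bits of $t$ as follows. Start with the last digit. Read its bits from the $k$-th down to the first, stopping as soon as a $1$ appears. Then pass to the preceding digit, and so on. This procedure is a binary tree whose leaves are the words $\tau$. If the answer $0$ is placed before the answer $1$, the leaves are in the order above.

We identify a node $\omega$ with the interval of leaves below it, and denote its children by $\omega^-<\omega^+$. Let $Z_\omega$ be the set of positions read on the way to $\omega$. Let $\chi_\omega$ be the character whose frequency has the observed bits on $Z_\omega$ and zeros elsewhere. An \emph{$\omega$-cube} is a subset of $G^p$ obtained by fixing the bits outside $Z_\omega$. The range of $\sum_{\tau\in\omega}\Delta_\tau$ is spanned by the characters whose frequencies have the observed bits on $Z_\omega$. So it has the orthonormal basis $|I|^{-1/2}\one_I\chi_\omega$, where $I$ runs over the $\omega$-cubes.

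A \emph{bitile} is a rectangle $P=I_P\times\omega_P$, where $\omega_P$ is a node other than a leaf and $I_P$ is an $\omega_P^-$-cube (equivalently, an $\omega_P^+$-cube). Put
$$w_P=|I_P|^{-1/2}\one_{I_P}\chi_{\omega_P^-},\qquad a_P=\ip f{w_P}.$$
Write $P\leq Q$ if $I_P\subset I_Q$ and $\omega_P\supset\omega_Q$. Since $Z_\omega$ grows along each branch, intersecting bitiles are comparable. Also, $w_P\perp w_Q$ if $I_P\times\omega_P^-$ and $I_Q\times\omega_Q^-$ are disjoint.

Fix a nonempty set $F\subset G^p$ and a leaf $\tau(x)$ for each $x\in G^p$. For a set $\mathcal P$ of bitiles let
$$T_{\mathcal P}(x)=\sum_{P\in\mathcal P}a_Pw_P(x)\one_{\omega_P^+}(\tau(x)).$$
For the set of all bitiles this is $\sum_{\tau'<\tau(x)}\Delta_{\tau'}f(x)$. Put $E_Q=\{x\in F\cap I_Q:\tau(x)\in\omega_Q\}$, and define
\begin{align*}
\dens\mathcal P&=\max\{|E_Q|/|I_Q|:\ Q\geq P\text{ for some }P\in\mathcal P\},\\
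(\size\mathcal P)^2&=\max_{Q,\ \xi\in\omega_Q}\ \frac1{|I_Q|}\sum_{P\in\mathcal P,\ P\leq Q,\ \xi\in\omega_P^+}|a_P|^2.
\end{align*}
Both are $0$ for the empty set. A \emph{tree with top} $Q$ is any set of bitiles $P\leq Q$.

\begin{lemma}\label{lemtree}
If $\mathcal T$ is a tree with top $Q$, then
$$\int_F|T_{\mathcal T}|\leq10\,\dens\mathcal T\cdot\size\mathcal T\cdot|I_Q|.$$
\end{lemma}

\begin{proof}
Assume $\mathcal T\neq\emptyset$ and fix a leaf $\xi\in\omega_Q$. We use only the cubes of the nodes containing $\xi$. They form a dyadic filtration that includes all $I_P$, $P\in\mathcal T$, and larger cubes belong to smaller nodes.

Partition $I_Q$ into the maximal cubes $J$ that contain no $I_P$, $P\in\mathcal T$. The parent cube of $J$ is $I_R$ for a bitile $R$ with $\xi\in\omega_R$. By maximality $R\geq P$ for some $P\in\mathcal T$, so $|E_R|\leq2|J|\dens\mathcal T$. If $P\in\mathcal T$ and $I_P$ meets $J$, then $I_P\supset I_R$ and $\omega_P\subset\omega_R$. Thus on $F\cap J$ the function $T_{\mathcal T}$ vanishes outside $E_R$.

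Let $\mathcal T^\pm=\{P\in\mathcal T:\xi\in\omega_P^\pm\}$, and let $x\in J$. The bitiles of $\mathcal T^-$ with $x\in I_P$ have disjoint intervals $\omega_P^+$. So at most one of them contributes, and $|T_{\mathcal T^-}(x)|\leq\size\mathcal T$.

For $P\in\mathcal T^+$ the function $\chi_\xi w_P$ takes opposite constant values on the two halves of $I_P$, so it is a Haar function of the filtration. Let $u=\chi_\xi\sum_{P\in\mathcal T^+}a_Pw_P$, and let $u^*$ be its martingale maximal function. The condition $\tau(x)\in\omega_P^+$ selects the bitiles of $\mathcal T^+$ whose cubes are below some size. Hence $T_{\mathcal T^+}(x)$ is either zero or, up to sign, $u(x)$ minus the mean of $u$ over a cube containing $J$. As $u$ is constant on $J$, we get $|T_{\mathcal T^+}(x)|\leq2\inf_Ju^*$.

Summing over $J$,
$$\int_F|T_{\mathcal T}|\leq2\dens\mathcal T\Big(|I_Q|\size\mathcal T+2\int_{I_Q}u^*\Big).$$
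By Doob's inequality, $\int_{I_Q}u^*\leq2|I_Q|^{1/2}\|u\|\leq2|I_Q|\size\mathcal T$.
\end{proof}

\begin{lemma}\label{lemselect}
Let $\delta>0$. From any set of bitiles one can remove trees whose tops satisfy $\sum|I_Q|\leq\delta^{-2}(|F|+\|f\|^2)$, so that the remaining set has $\dens\leq\delta^2$ and $\size\leq\delta$.
\end{lemma}

\begin{proof}
First take the maximal bitiles $Q$ with $|E_Q|>\delta^2|I_Q|$, and remove all bitiles below them. These $Q$ are disjoint, so the sets $E_Q$ are disjoint and $\sum|I_Q|\leq\delta^{-2}|F|$.

Next, as long as the size exceeds $\delta$, choose $(Q,\xi)$ for which the sum in the definition of size exceeds $\delta^2|I_Q|$, with $\xi$ as small as possible. Mark the bitiles in this sum, and remove all $P\leq Q$. The chosen leaves $\xi$ form a nondecreasing sequence.

We claim that the functions $w_P$ of the marked bitiles are orthogonal. Otherwise there are $P,P'$, marked for $(Q,\xi)$ and $(Q',\xi')$, with $\omega_{P'}\subset\omega_P^-$ and $I_P\subset I_{P'}$. Then $\xi'\in\omega_P^-$ and $\xi\in\omega_P^+$, so $(Q',\xi')$ was chosen earlier. But $P\leq P'\leq Q'$, so $P$ was removed at that time, a contradiction. Bessel's inequality now gives $\sum|I_Q|\leq\delta^{-2}\|f\|^2$ for these tops.
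\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(ii)]
We show that
\begin{equation}\label{eqweak}
\int_F\Big|\sum_{\tau'<\tau(x)}\Delta_{\tau'}f(x)\Big|\,dx\leq C|F|^{1/2}\|f\|.
\end{equation}
By homogeneity assume $\|f\|^2=|F|$. Apply Lemma \ref{lemselect} repeatedly to the set of all bitiles, with $\delta=2^i$ and $i$ decreasing from a large integer, until only bitiles with $a_P=0$ remain. The trees removed at step $i$ have size at most $2^{i+1}$ and density at most $\min(1,4^{i+1})$. By Lemma \ref{lemtree}, the integral is at most
$$\sum_{i\in\mathbb Z}10\cdot2^{i+1}\min(1,4^{i+1})\cdot2\cdot4^{-i}|F|\leq C|F|.$$

In \eqref{eqweak}, let $\tau(x)$ attain the inner maximum in \eqref{eqCtypes}, and let $F$ be the set where that maximum exceeds $\lambda$. This gives $|\{\C f>\lambda\}|\leq C\lambda^{-2}\|f\|^2$, uniformly in $p$. The estimate extends to $L^2[0,1]$ because $\Pi_n=\Pi_n\Pi_{N^p}$ for $n\leq N^p$. Functions of finitely many digits are dense in $L^2[0,1]$ and have finite expansions, so almost everywhere convergence follows.
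\end{proof}

\section{Examples and other dimensions}\label{s6}

\begin{example}\label{ex8}
Exchange the second and third rows of the usual $8\times8$ Haar matrix. Before the rows are normalized, the result is
$$\left(\begin{array}{rrrrrrrr}
1&1&1&1&1&1&1&1\\
1&1&-1&-1&0&0&0&0\\
1&1&1&1&-1&-1&-1&-1\\
0&0&0&0&1&1&-1&-1\\
1&-1&0&0&0&0&0&0\\
0&0&1&-1&0&0&0&0\\
0&0&0&0&1&-1&0&0\\
0&0&0&0&0&0&1&-1
\end{array}\right).$$
Before the exchange, the series of every $L^2$ function converges almost everywhere. After it, the series of a generic continuous function diverges almost everywhere, although its partial sums of order $8^p$ converge uniformly. Of the $7!=5040$ Haar matrices of order $8$, exactly $\binom63\cdot2\cdot2=80$ are coarse-to-fine. Carleson's theorem fails for the other $4960$.
\end{example}

\begin{proof}[Proof of Corollary \ref{corN}]
For $N=8$ use the matrix $A_8$ of Example \ref{ex8}. For $N\geq16$ define $U:\mathbb R^8\to\mathbb R^N$ by $U\xi=(\xi,-\xi,0,\dots,0)$. The images of the rows of $A_8$ under $U/\sqrt2$ are orthonormal and have sum zero. Let $A$ be any real orthogonal matrix with constant first row that has these eight vectors among its rows, in the same order.

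The map $U^{\otimes p}$ sends the first $8^p$ basis functions for $A_8$ to multiples of basis functions for $A$, and it preserves their order. So the partial sums of $U^{\otimes p}f$ are the images of the partial sums of $f$. The map preserves flatness and mean zero, and it multiplies both measures in \eqref{eqratio} by $(16/N)^p$. Hence the functions constructed in the proof of Theorem \ref{thmain}(i) show that $A$ satisfies the hypothesis of Proposition \ref{prfill}.
\end{proof}

\begin{remark}
Section \ref{s3} needs three nested levels of nonconstant rows, and it uses their zero entries. It does not apply to the Haar matrices of order $4$ that are not coarse-to-fine, one of which is used for compression in \cite[Section 6]{DPSi}. It also says nothing about matrices without zero entries. We leave both cases open: does Carleson's theorem hold for every Haar matrix of order $4$, and does it hold whenever all the entries of $A$ are nonzero?
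\end{remark}

\end{document}
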